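# Noise Annealing in the Sliced-Wasserstein Landscape: Stable Collapse, Terminal Noise, and Recovery of Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting $N$ particles to a target in sliced-Wasserstein distance is a nonconvex problem. Even for a Gaussian target, it has been open whether its local minimizers approach the target as $N\to\infty$. We prove that they do, for every Gaussian not supported on a line. In every dimension, each local minimizer has relative loss $O\big(\sqrt{\log\log N/(\kappa\log N)}\big)$, where $\kappa^2$ is the fraction of variance off the principal axis. Exponentially many particles can be necessary: a cloud collapsed onto that axis is a strict local minimizer until $N=e^{\Theta(1/\kappa)}$. Following Chu et al. (2026), we remove such lower-dimensional solutions with additive noise. At a terminal noise level near $N^{-1/3}$, every local minimizer of the smoothed loss has unsmoothed loss $\tilde O(N^{-2/3})$, whatever the covariance. Averaging over a geometric annealing schedule then gives the guarantee without noise. For isotropic targets, plain gradient descent attains it from almost every initialization.

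## 1 Introduction

The sliced-Wasserstein (SW) distance (Rabin et al., 2012) averages one-dimensional transport costs over directions. One of its standard uses is to push learned representations toward a Gaussian prior (Kolouri et al., 2019). Given a target $\rho$ on $\mathbb R^d$, the underlying particle problem is

$$
\min_{X\in(\mathbb R^d)^N}\ \mathrm{SW}_2^2(\mu_X,\rho),\qquad \mathrm{SW}_2^2(\mu,\rho):=\int_{\mathbb S^{d-1}}W_2^2(\theta_\#\mu,\theta_\#\rho)\,d\theta . \tag{1}
$$

Here $\mu_X=\frac1N\sum_i\delta_{x_i}$, $\theta_\#$ is the pushforward by $x\mapsto\theta\cdot x$, and $d\theta$ is the uniform probability measure.

Vauthier, Korba and Mérigot (2025) asked whether the clouds found by first-order methods for (1) converge to $\rho$ as $N\to\infty$. They exhibited spurious critical measures of lower dimension, even for the standard Gaussian, and proposed to exclude them by instability. A recent preprint shows that weak limits of local minimizers cannot be too concentrated (arXiv:2612.14031). Another constructs a target for which the continuum loss has a smooth, stable, spurious critical point (arXiv:2612.44910). A positive answer should therefore use the target. To our knowledge none was known for any Gaussian in dimension $d\ge2$. We settle the question for local minimizers and nondegenerate Gaussian targets.

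**Why collapsed clouds can be stable.** Our starting point is the analysis of semi-dual neural optimal transport by Chu, Choi and Kwon (2026). They trace spurious solutions to the different roles of tangential and normal directions on a lower-dimensional support. They repair this with additive noise, and they observe that the Hessian of the reduced objective contains the Jacobian of the transport map.

For (1), that Jacobian supplies the negative curvature that makes a bad cloud unstable. Without noise, it is felt only in directions along which two particles have the same projection. For a cloud on a line, all such ties occur in normal directions, where the target may have little variance. The cloud can then be a **strict local minimizer** (Theorem 3.2).

**What noise changes.** After smoothing, nearby particles overlap in every direction, including tangential ones. For a Gaussian target, the resulting curvature **destabilizes every critical point whose loss is not small** (Theorem 4.1).

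**How the noise is removed.** Smoothed curvature can exceed unsmoothed curvature, so one cannot simply let the noise vanish. However, a given pair of particles produces an excess only at noise levels roughly comparable to its separation. A geometric schedule passes through order $\log N$ scales, so **the excess is small on average over the schedule** (Proposition 5.2).

Our results are the following.

- (Theorem 5.1) Local minimizers of (1) converge to the target for every Gaussian not supported on a line, at a dimension-free rate.
- (Theorem 3.2) Collinear local minimizers exist up to $N=e^{\Theta(1/\kappa)}$ particles, and no further.
- (Theorem 4.1, Corollary 4.2) Smoothing gives a polynomial rate, uniformly over dimensions and covariances. Annealing too far brings the collapsed minimizer back.
- (Theorem 5.3) For isotropic targets, gradient descent on the unsmoothed loss is consistent from almost every initialization.

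## 2 Preliminaries

Throughout, $d\ge2$, $N\ge16$ and $\rho=\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma=1$. Any Gaussian other than a point mass reduces to this form by translation and scaling. Set

$$
\kappa:=\sqrt{1-\lambda_{\max}(\Sigma)},\qquad \lambda_N:=\frac{\log\log N}{\log N},\qquad F(X):=d\cdot\mathrm{SW}_2^2(\mu_X,\rho).
$$

Thus $\kappa>0$ exactly when $\rho$ is not supported on a line, and $\kappa^2\ge1/2$ when $\rho$ is isotropic. Since $F(0)=1$, the function $F$ is the loss relative to a point mass at the mean.

For vectors in $\mathbb R^N$ and for clouds, we use the normalized inner product $\langle X,X'\rangle=\frac1N\sum_i x_i\cdot x_i'$ and its norm $\|\cdot\|$. Gradients and Laplacians are the ordinary Euclidean ones. For a $d\times d$ matrix $A\succeq0$, let
$$\Delta_A:=\sum_i\operatorname{tr}(A\nabla_{x_i}^2),\qquad\text{so that}\qquad \Delta_A\|X\|^2=2\operatorname{tr}A .$$

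**The reduced objective.** Let $\varphi$ and $Q$ be the standard normal density and quantile function. Let $I=\varphi\circ Q$, with $I(0)=I(1)=0$. Then $I'=-Q$ and $Q'=1/I$, and $I$ is concave with maximum $\varphi(0)<0.4$. Define

$$
b_k:=N\int_{(k-1)/N}^{k/N}Q(u)\,du,\qquad \beta_k:=b_{k+1}-b_k,\qquad h(z):=\max_\pi\langle b_\pi,z\rangle ,
$$

where $b_\pi$ runs over the permutations of $b=(b_1,\dots,b_N)$. By monotone rearrangement,
$$W_2^2(\mu_z,\mathcal N(0,\sigma^2))=\|z\|^2-2\sigma h(z)+\sigma^2 .$$

Let $g\sim\mathcal N(0,\mathrm{Id})$, $\sigma(g)=|\Sigma^{1/2}g|$ and $Xg=(g\cdot x_i)_{i\le N}$. The integrand in (1) is 2-homogeneous in the direction, so

$$
F(X)=\|X\|^2-2G(X)+1,\qquad G(X):=\mathbb E\big[\sigma(g)\,h(Xg)\big]. \tag{2}
$$

The function $G$ is convex and nonnegative. We also use the Riesz energy and an open set of bounded clouds:

$$
\mathcal E(X):=\frac1{N^2}\sum_{i\ne j}\frac1{|x_i-x_j|},\qquad \mathcal B:=\{X:\ \max_i|x_i|<\log N\}.
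$$

## 3 The Geometry of Spurious Local Minima

By (2), all negative curvature of $F$ comes from $G$. We first locate it.

For $x_i\neq x_j$, let $g_{ij}$ be the projection of $g$ onto $(x_i-x_j)^\perp$. Particles $i$ and $j$ tie in the direction $g_{ij}$, at rank
$$k_{ij}:=1+\#\{l\ne i,j:\ g_{ij}\cdot x_l<g_{ij}\cdot x_i\}.$$

**Lemma 3.1 (Curvature is carried by ties).** *For $A\succeq0$, the distribution $\Delta_AG$ is the locally integrable function*

$$
\Delta_AG(X)=\frac{\varphi(0)}N\sum_{i\ne j}\frac{\mathbb E\big[\sigma(g_{ij})\,(g_{ij}^\top Ag_{ij})\,\beta_{k_{ij}}\big]}{|x_i-x_j|}. \tag{3}
$$

*In particular, $\Delta_\Sigma G\ge\kappa^3\mathcal E$ and $\Delta_{\mathrm{Id}}G\ge\kappa d\,\mathcal E/\sqrt3$.*

A bounded collinear cloud has Riesz energy at least of order $\log N$. On the principal axis, its ties have weight $\mathbb E\,\sigma(g_{ij})\asymp\kappa$. The product of these two quantities decides stability.

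**Theorem 3.2 (Threshold for stable collapse).**

1. *If $0<\kappa\log N\le1/40$, there is a cloud $X^\star$ on the principal axis of $\Sigma$ such that $F(X^\star)\ge\kappa^3/1024$ and*
$$F(X)\ge F(X^\star)+\tfrac12\|X-X^\star\|^2\qquad\text{whenever }\|X-X^\star\|\le N^{-2}/10 .$$
2. *If $\kappa\log N\ge28$, no local minimizer of $F$ is contained in a line.*

**Example 3.3 (A nearly linear gap).** The empirical measure of $N$ standard normal samples has expected squared $W_2$ error $O(\log\log N/N)$ (Bobkov and Ledoux, 2019). Sampling from $\rho$ therefore gives $\min F=O(\log\log N/N)$. With $\kappa=1/(40\log N)$, the strict local minimizer $X^\star$ has loss at least $c(\log N)^{-3}$. It is worse than the optimum by a factor of at least $N^{1-o(1)}$.

**Practical takeaway.** Critical measures that contain a segment are unstable in the planar continuum problem (Vauthier et al., 2025). A particle system can need exponentially many particles to inherit this instability. In particular, no bound of the form $\mathrm{poly}(1/\kappa)\,N^{-c}$ holds for all local minimizers.

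## 4 Smoothing Removes Spurious Local Minima

### 4.1 The smoothed landscape

We smooth the source measure as in Choi et al. (2025) and Chu et al. (2026), with noise shaped like the target:

$$
F_\varepsilon(X):=d\cdot\mathrm{SW}_2^2\big(\mu_X*\mathcal N(0,\varepsilon^2\Sigma),\,\rho\big).
$$

**Theorem 4.1 (Benign landscape under smoothing).** *For every $\Sigma$ and $0<\varepsilon\le1$, the function $F_\varepsilon$ is $C^2$. If $\nabla F_\varepsilon(X)=0$ and $\nabla^2F_\varepsilon(X)\succeq0$, then*

$$
F_\varepsilon(X)\le\frac{4\sqrt{\log N}}{N\varepsilon}.
$$

### 4.2 The terminal noise level

More noise improves this bound, but it also moves the smoothed measure away from the particles. Balancing the two effects gives

$$
\varepsilon_N:=N^{-1/3}(\log N)^{1/6}.
$$

**Corollary 4.2 (Where to stop annealing).**

1. *Every local minimizer $X$ of $F_{\varepsilon_N}$ satisfies $F(X)\le9N^{-2/3}(\log N)^{1/3}$.*
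2. *If $0<\kappa\log N\le1/40$ and $0<\varepsilon\le N^{-7}$, then $F_\varepsilon$ has a local minimizer $X$ with $F(X)\ge\kappa^3/1024$.*

**Practical takeaway.** The level $\varepsilon_N$ depends only on the number of particles. It gives a polynomial guarantee for the clean cloud, uniformly in $d$ and $\Sigma$. Such a guarantee is false when the noise is annealed to zero.

## 5 Recovery Without Noise

### 5.1 Consistency of local minimizers

Our main result concerns the original loss. Here noise appears only in the proof.

**Theorem 5.1 (Recovery of Gaussian targets).** *If $\kappa>0$, every local minimizer $X$ of $F$ satisfies*

$$
F(X)\le45\sqrt{\frac{\log\log N}{\kappa\log N}} .
$$

*Consequently, for fixed $\rho$ and any sequence $X^N$ of $N$-particle local minimizers, $W_2(\mu_{X^N},\rho)\to0$.*

At a local minimizer, the first-order condition gives $F=1-G$. The second-order condition gives $\Delta_\Sigma G\le1$, in the sense made precise in Lemma A.2. We therefore need $\Delta_\Sigma G+G$ to be at least nearly $2$. The next inequality provides this for arbitrary bounded clouds.

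**Proposition 5.2 (Annealed curvature inequality).** *For every $X\in\mathcal B$ with distinct points and every $\alpha>0$, the function (3) satisfies*

$$
\Delta_\Sigma G(X)+G(X)\ \ge\ 2-6\alpha-\frac{30\lambda_N}{\alpha}\big(1+\mathcal E(X)\big). \tag{4}
$$

### 5.2 Consistency of gradient descent

Since (4) also holds away from critical points, it controls the dynamics. Consider the iteration

$$
X^{n+1}=X^n-\gamma\,\nabla_X\tfrac12\mathrm{SW}_2^2(\mu_{X},\rho)\big|_{X=X^n},\qquad 0<\gamma\le1 .
$$

**Theorem 5.3 (Recovery by gradient descent).** *Let $\Sigma=\mathrm{Id}/d$. For Lebesgue-almost every $X^0$, the iterates are well defined and*

$$
\lim_{n\to\infty}F(X^n)\le6\gamma+144\sqrt{\lambda_N}.
$$

*If $X^0$ is drawn from a density $p_0$ on $\mathcal B$, then for every $n\ge1$,*

$$
\mathbb E\,F(X^n)\le\frac{2\,\mathrm{KL}(p_0\,\|\,\rho^{\otimes N})}{\gamma n}+6\gamma+144\sqrt{\lambda_N}.
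$$

**Practical takeaway.** With $\gamma\to0$ as $N\to\infty$, gradient descent recovers an isotropic Gaussian without any injected noise. The bounds of this section are informative only for very large $N$. At realistic sizes, Corollary 4.2 is the relevant guarantee.

## 6 Conclusion

Local minimizers of the particle SW loss converge to every Gaussian target that is not supported on a line. Normal directions can nevertheless stabilize a collapsed cloud for exponentially many particles, and polynomially small noise removes this obstruction.

Some quantitative questions remain. For small $\kappa$, consider the number of particles beyond which every local minimizer has loss below $\kappa^3/1024$. Our results place it at $\exp(\kappa^{-\Theta(1)})$, but they do not determine the exponent. Example 3.3 uses a covariance that depends on $N$, so the exact rate for a fixed target is open. We do not claim that $\varepsilon_N$ is the best noise level, and Theorem 5.3 covers only isotropic targets.

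## A Basic Estimates and Optimality Conditions

The function $\sigma$ is 1-Lipschitz and $\mathbb E\sigma^2=1$. For any matrix $B$, with $m^2=\mathbb E|Bg|^2$, we have

$$
\mathbb E|Bg|^4\le3m^4,\qquad \mathbb E|Bg|^3\le\sqrt3\,m^3,\qquad \mathbb E|Bg|\ge m/\sqrt3 . \tag{5}
$$

The first bound follows by diagonalizing $B^\top B$. The other two follow from it by Hölder's inequality.

Let $r_i(g)$ be the rank of $g\cdot x_i$ in $Xg$, with ties broken by index. Define the cloud $P(X)$ by
$$P(X)_i:=\mathbb E[\sigma(g)\,b_{r_i(g)}\,g].$$

**Lemma A.1.**

1. *We have $\|b\|\le1$, $|b_k|\le\sqrt{2\log N}$ and $N\beta_k\ge1/I(k/N)\ge1/\varphi(0)$.*
2. *The function $h$ is even, and $h(z)=\int I(H_z(s))\,ds$, where $H_z$ is the distribution function of $\mu_z$.*
3. *We have $G(X')\ge\langle P(X),X'\rangle$, with equality at $X'=X$. Moreover, $\|P(X)\|\le1$ and $|P(X)_i|\le\sqrt{2\log N}<\log N$.*

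*Proof.* (1) Jensen's inequality gives $\|b\|^2\le\int_0^1Q^2=1$ and $e^{tb_k}\le Ne^{t^2/2}$. Take $t=b_k$. Next,
$$N\beta_k=N^2\int_0^{1/N}\!\!\int_0^{1/N}\frac{du\,dv}{I\big((k-1)/N+u+v\big)} .$$
Since $1/I$ is convex, Jensen's inequality gives the last claim.

(2) Evenness follows from $b_{N+1-k}=-b_k$. Since $b_k/N=I((k-1)/N)-I(k/N)$, summation by parts gives $h(z)=\sum_{k<N}I(k/N)(z_{(k+1)}-z_{(k)})$, where $z_{(k)}$ are the order statistics.

(3) We have $\langle P(X),X'\rangle=\mathbb E[\sigma\langle b_{r(g)},X'g\rangle]\le G(X')$, with equality at $X'=X$. Also $G(X')\le\mathbb E[\sigma\|X'g\|]\le\|X'\|$, so $\|P(X)\|\le1$. The last bound follows from part 1 and $\mathbb E[\sigma|g\cdot e|]\le1$ for unit vectors $e$. ∎

The next lemma requires no smoothness of $F$ at the minimizer.

**Lemma A.2.** *Let $X$ be a local minimizer of $F$.*

1. *We have $X=P(X)$. Hence $X\in\mathcal B$, $G(X)=\|X\|^2\le1$ and $F(X)=1-G(X)$.*
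2. *If $A\succeq0$, $m\in\mathbb R$ and $\Delta_AG\ge m$ as distributions near $X$, then $m\le\operatorname{tr}A$.*

*Proof.* (1) By Lemma A.1, the quadratic $X'\mapsto\|X'\|^2-2\langle P(X),X'\rangle+1$ lies above $F$ and touches it at $X$. It therefore has a local minimum at $X$, so $X=P(X)$. The rest follows from Lemma A.1 and (2).

(2) Suppose $m>\operatorname{tr}A$. For small $a>0$, the function $F+a\|\cdot-X\|^2$ has a strict local minimum at $X$. Near $X$, its $\Delta_A$ is at most $2(1+a)\operatorname{tr}A-2m<0$. A sufficiently fine mollification keeps this bound and has a local minimum near $X$. This is impossible for a smooth function. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Away from ties, $\partial_ih(z)=b_{\mathrm{rank}(z_i)}/N$. As $z_i$ increases through $z_j$, this derivative jumps by $\beta_k/N$, where $k=1+\#\{l\ne i,j:z_l<z_i\}$. Hence
$$\Delta h=\frac1N\sum_{i\ne j}\beta_k\,\delta(z_i-z_j).$$

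For fixed $g\ne0$, it follows that $\Delta_A[h(Xg)]=(g^\top Ag)(\Delta h)(Xg)$ as measures in $X$. Multiply by $\sigma(g)$ and a test function of $X$, and integrate over $X$ and $g$.

Consider the smooth hypersurface $\{g\cdot(x_i-x_j)=0,\ g\ne0,\ x_i\ne x_j\}$. By the coarea formula, the measure $\delta(g\cdot(x_i-x_j))\,dX\,dg$ on it can be integrated in either order. The excluded sets are null in both orders because $d\ge2$. Integrating first in $g$ against the Gaussian density gives the factor $\varphi(0)/|x_i-x_j|$ and replaces $g$ by $g_{ij}$. This is (3), which is locally integrable because $d\ge2$.

For the consequences, Lemma A.1 gives $\varphi(0)\beta_k/N\ge N^{-2}$. With $e=(x_i-x_j)/|x_i-x_j|$,
$$\mathbb E\,\sigma(g_{ij})^2=1-e^\top\Sigma e\in[\kappa^2,1].$$
Thus $\mathbb E\,\sigma(g_{ij})^3\ge\kappa^3$, which gives the bound for $A=\Sigma$.

The length of $g_{ij}$ is independent of its direction and has the $\chi_{d-1}$ law, so $\mathbb E|g_{ij}|^3=d\,\mathbb E|g_{ij}|$. By (5),
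$$\mathbb E[\sigma(g_{ij})|g_{ij}|^2]=d\,\mathbb E\,\sigma(g_{ij})\ge\kappa d/\sqrt3 .$$
This gives the bound for $A=\mathrm{Id}$. ∎

### B.2 Proof of Theorem 3.2

**Step 1: Tangential and normal parts.** Assume $0<\kappa\log N\le1/40$, and take the principal axis as the first coordinate. Write $g=(t,g')$ and $X=(a,V)$, with $a\in\mathbb R^N$. Put $v=Vg'$ and $s=\sigma(0,g')$. Then
$$Xg=ta+v,\qquad \sigma^2=(1-\kappa^2)t^2+s^2,\qquad \mathbb Es^2=\kappa^2 .$$

Let $c=\mathbb E[\sigma|t|]\in[\sqrt{1-\kappa^2},1]$ and $X^\star=(cb,0)$. Define
$$\Gamma:=h(ta+v)-\operatorname{sgn}(t)\langle b,ta+v\rangle\ge0 .$$
The symmetry $g'\mapsto-g'$ gives $G(X)=c\langle b,a\rangle+\mathbb E[\sigma\Gamma]$. At $X^\star$ we have $\Gamma=0$. Therefore

$$
F(X)=F(X^\star)+\|X-X^\star\|^2-2\,\mathbb E[\sigma\Gamma],\qquad F(X^\star)=1-c^2\|b\|^2 . \tag{6}
$$

**Step 2: The gain from reordering.** Let $\|X-X^\star\|\le N^{-2}/10$. Then $\max_k|a_k-cb_k|\le N^{-3/2}/10$. Since $c\ge0.99$ and $\beta_k\ge2.5/N$, the vector $a-b/2$ is increasing. For a permutation $\pi$, set $y=\|b_\pi-b\|$. The rearrangement inequality gives
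$$\langle b_\pi-b,a\rangle\le\tfrac12\langle b_\pi-b,b\rangle=-y^2/4 .$$

If $\pi$ is not the identity, then $2\ge y\ge\sqrt{2/N}\min_k\beta_k\ge4N^{-2}$. Since $h$ is even, we obtain for either sign of $t$
$$\Gamma\le\max_{y\in\{0\}\cup[4N^{-2},\,2]}\big(y\|v\|-|t|y^2/4\big).$$
Thus $\Gamma\le\min(2\|v\|,\|v\|^2/|t|)$, and $\Gamma=0$ for $|t|\ge N^2\|v\|$. It follows that
$$\int\Gamma\,dt\le4(1+\log N)\|v\|^2\le6\|v\|^2\log N,\qquad \int|t|\,\Gamma\,dt\le2N^2\|v\|^3 .$$

Now $\sigma\le s+|t|$, the variable $t$ has density at most $\varphi(0)$, and $\mathbb E\|v\|^2=\|V\|^2$. By Cauchy–Schwarz and (5),
$$\mathbb E[\sigma\Gamma]\le\sqrt3\,\varphi(0)\big(6\kappa\log N+2N^2\|V\|\big)\|V\|^2\le\tfrac14\|V\|^2 .$$
Together with (6), this proves the quadratic growth.

**Step 3: The loss.** We have $F(X^\star)\ge1-c=\frac12\mathbb E(\sigma-|t|)^2$. By the Paley–Zygmund inequality and (5), $\mathbb P(s\ge\kappa/2)\ge3/16$. Independently, $\mathbb P(|t|\le\kappa/4)\ge\kappa/6$. When both events hold, $\sigma-|t|\ge\kappa/4$. Hence $F(X^\star)\ge\kappa^3/1024$, which completes part 1.

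**Step 4: Instability above the threshold.** Let $X$ be a local minimizer. Since $\mathcal E$ is lower semicontinuous, Lemmas 3.1 and A.2 with $A=\mathrm{Id}$ give $\mathcal E(X)\le\sqrt3/\kappa$.

Suppose $X$ is collinear. Since $\|X\|\le1$, some $n\ge3N/4$ particles lie in a segment of length $4$. Let their positions along it be $t_1<\dots<t_n$. For $k\le N/4$ we have $\sum_{i\le n-k}(t_{i+k}-t_i)\le4k$. By Cauchy–Schwarz,
$$\sum_{i\le n-k}\frac1{t_{i+k}-t_i}\ge\frac{N^2}{16k}.$$
Summing over $k$ gives $\mathcal E(X)\ge\frac18\log(N/4)\ge\frac1{16}\log N$. Thus $\kappa\log N\le16\sqrt3<28$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

**Step 1: Derivatives on one slice.** Fix $z\in\mathbb R^N$ and let $\xi\sim\mathcal N(0,1)$. Let $f_i$ be the density of $z_i+\varepsilon\xi$, and let $f=\frac1N\sum_if_i$, with distribution function $H$. The optimal map from $f$ to $\mathcal N(0,1)$ is $T=Q\circ H$. Since $(I\circ H)'=-Tf$, integration by parts gives
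$$h_\varepsilon(z):=\int sT(s)f(s)\,ds=\int I(H(s))\,ds .$$

If $H_i$ is the distribution function of $f_i$, then $\varepsilon f_i=I(H_i)$. Concavity of $I$ gives $\varepsilon f\le I(H)$. Hence both $T'=f/I(H)$ and $\partial_{z_j}T=-f_j/(NI(H))$ are bounded by $1/\varepsilon$ in absolute value. We may therefore differentiate under the integral:

$$
\partial_ih_\varepsilon=\frac1N\mathbb E\,T(z_i+\varepsilon\xi),\qquad
\Delta h_\varepsilon=\int T'f-\frac1{N^2}\sum_i\int\frac{f_i^2}{I(H)}=\int\frac{f^2-N^{-2}\sum_if_i^2}{I(H)} . \tag{7}
$$

The function $h_\varepsilon$ is $C^2$, with bounded first and second derivatives. Gaussian integration by parts gives

$$
h_\varepsilon=z\cdot\nabla h_\varepsilon+\varepsilon^2\int T'f\ \ge\ z\cdot\nabla h_\varepsilon+\varepsilon^2\Delta h_\varepsilon . \tag{8}
$$

**Step 2: The curvature inequality.** The last integrand in (7) is nonnegative, so we may restrict the integral to $S=\{1/N\le H\le1-1/N\}$. We use the three estimates
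$$\frac{f^2}{I(H)}\ge2f-I(H),\qquad \frac1{N^2}\sum_if_i^2\le\frac{\varphi(0)f}{N\varepsilon},\qquad \int_S\frac f{I(H)}=2Q(1-1/N)\le2\sqrt{2\log N}.$$
They give

$$
\Delta h_\varepsilon+h_\varepsilon\ \ge\ 2-\frac4N-\frac{2\varphi(0)\sqrt{2\log N}}{N\varepsilon}\ \ge\ 2-\frac{4\sqrt{\log N}}{N\varepsilon}. \tag{9}
$$

**Step 3: Averaging over slices.** As in (2),
$$F_\varepsilon=\|X\|^2+\varepsilon^2-2G_\varepsilon+1,\qquad G_\varepsilon(X):=\mathbb E[\sigma^2h_\varepsilon(Xg/\sigma)].$$
Here $\sigma>0$ almost surely. Dominated convergence shows that $G_\varepsilon$ is $C^2$, with
$$R:=\Delta_\Sigma G_\varepsilon=\mathbb E[\sigma^2(\Delta h_\varepsilon)(Xg/\sigma)].$$

At the given point, the second-order condition gives $R\le1$. The first-order condition and (8) give $\|X\|^2=X\cdot\nabla G_\varepsilon\le G_\varepsilon-\varepsilon^2R$. Therefore
$$F_\varepsilon\le1-G_\varepsilon+\varepsilon^2(1-R)\le2-G_\varepsilon-R .$$
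The theorem follows from (9) and $\mathbb E\sigma^2=1$. ∎

### C.2 Proof of Corollary 4.2

The triangle inequality for $\mathrm{SW}_2$ gives $|\sqrt{F_\varepsilon}-\sqrt F|\le\varepsilon$.

For part 1, Theorem 4.1 gives $F_{\varepsilon_N}(X)\le4\varepsilon_N^2$. Hence $F(X)\le9\varepsilon_N^2$.

For part 2, let $r=N^{-2}/10$. By Theorem 3.2 and $F(X^\star)\le1$, on the sphere $\|X-X^\star\|=r$ we have
$$\sqrt{F(X)}\ge\sqrt{F(X^\star)}+r^2/6>\sqrt{F(X^\star)}+2\varepsilon .$$
So the minimum of $F_\varepsilon$ over the closed ball is attained in its interior. Throughout that ball, $F\ge F(X^\star)\geq\kappa^3/1024$. ∎

## D Proofs for Section 5

### D.1 Proof of Proposition 5.2

Set $L=\log N$, $\eta=L^{-2}$ and $\ell=4/L$. The noise level will range over
$$\varepsilon\in\big[N^{-1/2}/L,\ 1/L\big].$$

**Step 1: A weight that tolerates small changes of direction.** Let $H_g$ be the distribution function of $\mu_{Xg}$. Define

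$$
J_g(s):=\max\{I(u):\ H_g(s-\ell)\le u\le H_g(s+\ell)\}.
$$

Let $w_g=1/J_g$ where $J_g\ge\alpha$, and $w_g=0$ elsewhere.

For $0<y<\varphi(0)$, write $\{I>y\}=(u_-,u_+)$. Put $s_-=\inf\{H_g>u_-\}$ and $s_+=\sup\{H_g<u_+\}$, so that $s_-\le s_+$. Up to endpoints,
$$\{I\circ H_g>y\}=(s_-,s_+),\qquad \{J_g>y\}=(s_--\ell,s_++\ell).$$
Integrating the lengths in $y$ and using Lemma A.1 gives

$$
\int J_g\,ds=h(Xg)+2\varphi(0)\ell\le h(Xg)+\ell . \tag{10}
$$

**Step 2: A lower bound at each noise level.** Let $\chi_i(s)=\varepsilon^{-1}\mathbf 1\{0\le s-g\cdot x_i\le\varepsilon\}$ and $f=\frac1N\sum_i\chi_i$.

Suppose particle $i$ has rank $k$ and $\chi_i(s)>0$. Since $\varepsilon<\ell$, we have $H_g(s-\ell)\le(k-1)/N$ and $H_g(s+\ell)\ge k/N$. So $J_g(s)<\alpha$ forces $[(k-1)/N,k/N]\subset\{I<\alpha\}$. By concavity, $I(u)\ge2\varphi(0)\min(u,1-u)$, so $\{I<\alpha\}$ has length at most $3\alpha$. Hence
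$$\int f\,\mathbf 1\{J_g\ge\alpha\}\,ds\ge1-3\alpha .$$

Pointwise, we have
$$\sigma^3f^2w_g+\sigma J_g\ge2\sigma^2f\,\mathbf 1\{J_g\ge\alpha\}.$$
Integrate this in $s$ and take the expectation in $g$. The diagonal terms of $f^2$ contribute at most $\mathbb E\sigma^3/(N\varepsilon\alpha)\le2/(N\varepsilon\alpha)$. For $i\ne j$, define
$$S_{ij}(\varepsilon):=\mathbb E\Big[\sigma(g)^3\int\chi_i\chi_jw_g\,ds\Big].$$
Using (10) and $\mathbb E\sigma\le1$, we obtain

$$
\frac1{N^2}\sum_{i\ne j}S_{ij}(\varepsilon)+G(X)\ \ge\ 2-6\alpha-\frac4L-\frac{2L}{\alpha\sqrt N}. \tag{11}
$$

**Step 3: Directions close to a tie.** Fix $i\ne j$. Put $D=|x_i-x_j|$ and $e=(x_i-x_j)/D$. Write $g=g_{ij}+te$, where $t\sim\mathcal N(0,1)$ is independent of $g_{ij}$. Then $\int\chi_i\chi_j\,ds=K_\varepsilon(tD)$, where

$$
K_\varepsilon(y):=\frac1\varepsilon\Big(1-\frac{|y|}\varepsilon\Big)_+,\qquad \int K_\varepsilon(y)\,dy=1,\qquad \int_0^\infty K_\varepsilon(y)\,\frac{d\varepsilon}\varepsilon=\frac1{2|y|}. \tag{12}
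$$

Split $S_{ij}=S_{ij}^{\rm near}+S_{ij}^{\rm far}$ according to whether $|t|\le\eta$ or $|t|>\eta$.

Suppose $|t|\le\eta$ and $\chi_i(s)>0$. Since $X\in\mathcal B$, replacing $g$ by $g_{ij}$ changes each $g\cdot(x_l-x_i)$ by at most $2/L$. This has two consequences.

- At least $k_{ij}$ particles satisfy $g_{ij}\cdot x_l\le g_{ij}\cdot x_i$. All of them satisfy $g\cdot x_l\le s+\ell$.
- If $g\cdot x_l\le s-\ell$, then $g_{ij}\cdot(x_l-x_i)\le\varepsilon-\ell+2/L<0$. Fewer than $k_{ij}$ particles have this property.

Thus $H_g(s-\ell)\le k_{ij}/N\le H_g(s+\ell)$, and so
$$w_g(s)\le\min\{1/I(k_{ij}/N),\,1/\alpha\}\le\min\{N\beta_{k_{ij}},\,1/\alpha\}.$$

For $|t|\le\eta$ we also have $\sigma(g)^3\le\sigma(g_{ij})^3+3\eta(\sigma(g_{ij})+1)^2$. Moreover, $\mathbb E(\sigma(g_{ij})+1)^2\le4$ and $\mathbb E\,K_\varepsilon(tD)\le\varphi(0)/D$. By independence, at every noise level in our range,

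$$
S_{ij}^{\rm near}(\varepsilon)\le\frac{\varphi(0)N}D\,\mathbb E\big[\sigma(g_{ij})^3\beta_{k_{ij}}\big]+\frac{5\eta}{\alpha D}. \tag{13}
$$

By (3), the first term on the right, summed over $i\ne j$ and divided by $N^2$, equals $\Delta_\Sigma G(X)$.

**Step 4: Annealing controls the other directions.** Average over the range of $\varepsilon$ with the probability measure $\frac2L\frac{d\varepsilon}\varepsilon$. By (12) and $w_g\le1/\alpha$, the average of $S_{ij}^{\rm far}$ is at most
$$\frac1{\alpha DL}\,\mathbb E\Big[\sigma(g)^3\,\frac{\mathbf 1\{|t|>\eta\}}{|t|}\Big].$$

We have $\sigma(g)^3\le4\sigma(g_{ij})^3+4|t|^3$ and $\mathbb E\,\sigma(g_{ij})^3\le2$. Also $\mathbb E[\mathbf 1\{|t|>\eta\}/|t|]\le\log(1/\eta)+1$. Since $\log L\ge1$, the average is at most

$$
\frac{16\log L+12}{\alpha DL}\le\frac{28\lambda_N}{\alpha D}. \tag{14}
$$

**Step 5: Conclusion.** Average (11) over $\varepsilon$ and insert (13) and (14). Since $5\eta\le2\lambda_N$,
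$$\Delta_\Sigma G+G\ \ge\ 2-6\alpha-\frac{30\lambda_N}\alpha\,\mathcal E-\frac4L-\frac{2L}{\alpha\sqrt N}.$$
For $\alpha\le1$, the last two error terms total at most $9\lambda_N/\alpha$, because $L^2e^{-L/2}\le2.2$. For $\alpha>1$, the right side of (4) is negative and the claim is trivial. ∎

### D.2 Proof of Theorem 5.1

Let $X$ be a local minimizer. By Lemma A.2, it lies in the open set $\mathcal B$. Take
$$A=\Sigma+\frac{30\sqrt3\,\lambda_N}{\alpha\kappa d}\,\mathrm{Id}.$$
By Lemma 3.1 and Proposition 5.2, almost everywhere in $\mathcal B$,
$$\Delta_AG\ \ge\ \Delta_\Sigma G+\frac{30\lambda_N}\alpha\mathcal E\ \ge\ 2-G-6\alpha-\frac{30\lambda_N}\alpha .$$

The right side is continuous. By Lemma A.2, its value at $X$ is therefore at most $\operatorname{tr}A$. Thus
$$F(X)=1-G(X)\le6\alpha+\frac{30\lambda_N}\alpha\Big(1+\frac{\sqrt3}\kappa\Big).$$
Optimizing over $\alpha$ and using $\kappa\le1$ gives
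$$F(X)\le12\sqrt{5(1+\sqrt3)\lambda_N/\kappa}\le45\sqrt{\lambda_N/\kappa}.$$

For the last statement, the second moments $\|X^N\|^2=1-F(X^N)$ converge to that of $\rho$. In particular, the sequence $\mu_{X^N}$ is tight. By lower semicontinuity of $W_2$ and Fatou's lemma, every weak limit is at $\mathrm{SW}_2$ distance zero from $\rho$, and so equals $\rho$. Weak convergence together with convergence of second moments gives convergence in $W_2$. ∎

### D.3 Proof of Theorem 5.3

We use two standard facts about a convex function $U$.

- Its Alexandrov Hessian $\nabla^2U$ exists almost everywhere and is the absolutely continuous part of its distributional Hessian (Evans and Gariepy, 1992, Chapter 6).
- If $\nabla U$ pushes a density $p$ to a density $p'$, then $p=(p'\circ\nabla U)\det\nabla^2U$ holds $p$-almost everywhere (McCann, 1997, Theorem 4.4).

**Step 1: The descent map.** Set $\tau=\gamma/(Nd)\le1/32$. Wherever $G$ is differentiable, Lemma A.1 gives $N\nabla G=P$. One step of the iteration is therefore
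$$\Psi(X)=(1-\tau)X+\tau P(X)=\nabla U(X),\qquad U:=\tfrac{1-\tau}2N\|X\|^2+\tau NG .$$

Since $U$ is strongly convex, $\Psi$ has a Lipschitz inverse on its range. Preimages of null sets are thus null. So the iterates are defined for almost every $X^0$, and $X^n$ has a density $p_n$ whenever $X^0$ has one.

Lemma A.1 gives three further properties.

- Every trajectory enters $\mathcal B$, and $\Psi$ maps $\mathcal B$ into itself.
- We have $F(\Psi(X))\le F(X)-\tau(2-\tau)\|P(X)-X\|^2$, so the loss is nonincreasing.
- We have $\|P(X)-X\|^2\le F(X)$.

The last property implies

$$
\|\Psi(X)\|^2-\|X\|^2\le2\tau\big(G(X)-\|X\|^2\big)+\tau^2F(X). \tag{15}
$$

**Step 2: Volume expansion.** Let $R=\min(\Delta_\Sigma G,2)$. Since $\kappa^2\ge1/2$, Lemma 3.1 gives $\mathcal E\le3\Delta_\Sigma G$. Where $\Delta_\Sigma G\le2$, we therefore have $1+\mathcal E\le7$. Optimizing (4) over $\alpha$ yields

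$$
R\ge2-G-72\sqrt{\lambda_N}\qquad\text{almost everywhere in }\mathcal B. \tag{16}
$$

This is trivial where $\Delta_\Sigma G>2$.

The matrix $\tau N\nabla^2G$ is positive semidefinite, with trace $\gamma\Delta_\Sigma G\ge\gamma R$. Since $\det(\mathrm{Id}+B)\ge1+\operatorname{tr}B$ for $B\succeq0$,

$$
\log\det\nabla^2U\ge Nd\log(1-\tau)+\log(1+\gamma R)\ge\gamma(R-1-3\gamma). \tag{17}
$$

**Step 3: Entropy.** Let $p_0$ be a density on $\mathcal B$ with $\mathrm{KL}(p_0\,\|\,\rho^{\otimes N})<\infty$. Let $q\propto\exp(-Nd\|X\|^2/2)$ be the density of $\rho^{\otimes N}$, and set $\Lambda_n=\log(p_n/q)(X^n)$. By the change-of-variables formula and (15)–(17), almost surely,

$$
\begin{aligned}
\Lambda_{n+1}-\Lambda_n&=-\log\det\nabla^2U(X^n)+\tfrac{Nd}2\big(\|X^{n+1}\|^2-\|X^n\|^2\big)\\
&\le\gamma\Big(2G(X^n)-1-\|X^n\|^2+\tfrac\tau2F(X^n)+3\gamma+72\sqrt{\lambda_N}\Big)\\
&\le\gamma\Big(-\tfrac12F(X^n)+3\gamma+72\sqrt{\lambda_N}\Big).
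\end{aligned}
$$

Sum over the first $n$ steps and take expectations. We have $\mathbb E\Lambda_0=\mathrm{KL}(p_0\,\|\,\rho^{\otimes N})$ and $\mathbb E\Lambda_n\ge0$. Since the loss is nonincreasing, the bound on $\mathbb E\,F(X^n)$ follows.

**Step 4: Almost every initialization.** Suppose the clouds in $\mathcal B$ whose limiting loss exceeds $6\gamma+144\sqrt{\lambda_N}$ form a set of positive measure. The uniform density on this set has finite relative entropy, and it contradicts Step 3 as $n\to\infty$. So the set is null. Every trajectory enters $\mathcal B$, and preimages of null sets are null. The bound therefore holds for almost every $X^0\in(\mathbb R^d)^N$. ∎

## E Related Works

**The SW landscape.** Bonnotte (2013) studied the continuum SW flow and showed that a stationary measure equals the target when both have positive densities on a common ball. Tanguy et al. (2025) analyzed the fully discrete loss. Vauthier et al. (2025) posed the particle question and established the gradient formula and descent property that we rederive above.

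The closest result is in arXiv:2612.14031, which shows that weak limits of local minimizers have finite Riesz energy and satisfy a Frostman bound. Lemma 3.1 and the Riesz bound in Step 4 of Appendix B.2 belong to the same second-order analysis, and we claim no novelty for them. Such bounds restrict the limit, whereas Theorem 5.1 identifies it.

**Gaussian targets.** Cozzi and Santambrogio (2025) proved that the continuum SW flow converges to a standard Gaussian target from initial data of finite entropy. Their entropy-dissipation argument is the continuum counterpart of inequality (9) and of Step 3 in Appendix D.3. It does not apply to empirical measures, whose entropy is infinite. Theorem 3.2 shows that the particle loss has local minima of its own, and Proposition 5.2 is the new estimate that controls them.

**Smoothing.** From Choi et al. (2025) and Chu et al. (2026) we take the tangential–normal view of spurious solutions, source smoothing, the role of the transport Jacobian in the Hessian, and the notion of a terminal noise level. For Chu et al., a large Jacobian causes ill-conditioning. Here it is what makes bad configurations unstable.

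The loss $F_\varepsilon$ is an instance of SW fitting of Gaussian mixtures (Kolouri et al., 2018). Bounding a pair energy by smearing the particles and subtracting their self-energy goes back to Onsager (1939). In our setting the pair weights depend on ranks and directions, and smearing need not decrease the interaction. The average over noise levels replaces that monotonicity. For the unsliced $W_2$ loss, Mérigot et al. (2021) exhibited lower-dimensional critical points and obtained guarantees from well-separated initializations.
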